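\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Regret}{Regret}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
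\newtheorem{definition}{Definition}

\title{Minimax Regret for Reinforcement Learning\\ with Mini-Batch Markov Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For multipattern Markov decision processes with mini-batch risk measures, Ruszczy\'nski and Zhang obtained the regret bound $\Ot\big(d^{3/2}HN^{H-1}\sqrt K\big)$, with $d$ features, horizon $H$, batch size $N\ge2$, and $K$ episodes. We show that the exponential growth in $H$ is caused by one step of their method: the uniform choice of the batch element from which the episode continues. We choose this element according to a subgradient of the risk aggregator. Under the same assumptions and with the same number of samples, we obtain the bounds $\Ot\big(d^{3/2}H^2\sqrt K\big)$ and $\Ot\big(d\sqrt{\nu H^3K}+d^6H^5\big)$, where $\nu\le1$ depends on the aggregator only. For every fixed $N$ and large $K$, the rate $d\sqrt{H^3K}$ is minimax optimal up to logarithmic factors. We also prove that no method with uniform choice can avoid exponential growth.
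\end{abstract}

\section{Introduction}

We study a Markov decision process (MDP) with $H\ge2$ stages, a finite set of states $\Xb$, and a finite set of actions $\Ab$. Both sets may be very large. Action $a$, applied at stage $h$ in state $x$, costs $r_h(x,a)\in[0,1]$ and, if $h<H$, leads to a state drawn from $\Pb_h(x,a)$. Policies are compared by a Markov risk measure \cite{rus2010} of the mini-batch type \cite{dr2023}: the one-step risk is the expectation of a coherent function of the values of $N$ independent successors. The costs and the kernels are unknown and have to be learned in $K$ episodes. We write $[1:n]=\{1,\dots,n\}$.

Ruszczy\'nski and Zhang \cite{rz} introduced multipattern problems, in which the cost and the one-step risk are linear in $d$ known features. At each stage, their $Q$-learning method draws $N$ successors and continues from one of them, chosen uniformly. They proved that with high probability its regret is
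\begin{equation}\label{old}
\Ot\big(d^{3/2}H\,S_H(N)\sqrt K\big),\qquad S_H(N)=1+N+\dots+N^{H-1},
\end{equation}
where $\Ot$ omits logarithmic factors. They also showed that $N$ may be replaced by a bound $c\in[1,N]$ on the dual densities of the risk measure. To our knowledge, this is the best available result for this model. The subsequent paper \cite{patel} combines mini-batch measures with deep $Q$-networks in a case study.

Three obstacles separate \eqref{old} from the optimal rate. First, estimation errors propagate along a distorted kernel, while the data are collected along the nominal one. We remove this mismatch by selecting the successor from the batch with suitable probabilities. Second, sharp bounds depend on the variances of the regression targets, and the model does not postulate that their second moments are linear in the features. We use a weighted regression that needs no variance estimates. Third, the selection has to be guided by an upper bound on the risk of the \emph{current} policy. Such bounds are not monotone across episodes, whereas the risk-neutral analysis of \cite{he2023} relies on monotonicity. We restart the upper bound whenever the policy changes, and we estimate only its distance from the lower bound, which makes the restarts cheap.

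For risk-neutral linear MDPs, the bound $\Ot(d^{3/2}H^2\sqrt K)$ is due to \cite{jin2020}. The leading term $d\sqrt{H^3K}$, which matches the lower bound of \cite{zgs2021}, was attained in \cite{voql,he2023}, and the additive term was reduced to $d^5H^4$ in \cite{zhao2026}. From \cite{azar2017,he2023} we take monotone estimates, rare updates, and the splitting of an estimate into the optimal value function and a remainder. Pairs of lower and upper value functions are used for policy certificates \cite{dann2019} and in Markov games \cite{bai2020,xie2020}. Nearly minimax rates for linear Markov games are the subject of \cite{games2026}. In that model, the kernel is linear in known features of the actions of both players. In ours, linearity is assumed only after the maximization in the dual representation of risk.

For nested risk measures with one observed successor per stage, regret bounds exponential in $H$ appear in \cite{chen2024,du2023,xu2023}, and lower bounds of this kind in \cite{chen2024,du2023}. Simulation under a worst-case kernel is a known idea \cite{jiao2026,tamar2017}. The closest precursor of our selection rule is the method of Wang et al.\ \cite{ewok} for robust MDPs, which resamples the next state from a batch with value-dependent weights. There the resampling approximates the worst kernel, and regret is not analyzed. For mini-batch measures the resampling can be made exact, and we use it to direct exploration.

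Our aim is to replace \eqref{old} by a bound of the optimal order. Section~\ref{s:risk} recalls mini-batch measures and introduces the selection rule. Section~\ref{s:model} specifies the model and the learning protocol. Section~\ref{s:method} presents two algorithms, explains why they work, and states the main theorem. In Section~\ref{s:failure} we derive lower bounds from a failure-prevention problem. In Section~\ref{s:uniform} we return to uniform selection: we halve the exponent in \eqref{old} and show that exponential growth is then unavoidable. The longer proofs are in the appendices.

\section{Mini-batch risk measures and the choice of the successor}
\label{s:risk}

\subsection{Risk-averse dynamic programming}

A \emph{risk aggregator} is a symmetric function $\varPsi:\Rb^N\to\Rb$ that is coherent, that is, convex, nondecreasing, positively homogeneous, and translation equivariant. A known aggregator $\varPsi_h$ is given for each stage. For $V:\Xb\to\Rb$ and a batch $Y=(Y^1,\dots,Y^N)$, let $V(Y)=(V(Y^1),\dots,V(Y^N))$. The mini-batch transition risk mapping is
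\[
[\sigma_hV](x,a)=\Eb_{Y\sim(\Pb_h(x,a))^N}\big[\varPsi_h(V(Y))\big].
\]
Both $\varPsi_h$ and $\sigma_h$ are monotone and $1$-Lipschitz in the maximum norm. The values of a deterministic Markov policy $\pi$ and the optimal values are given by
\[
V_h^\pi(x)=\big[r_h+\sigma_hV_{h+1}^\pi\big](x,\pi_h(x)),\qquad
Q_h^\star=r_h+\sigma_hV_{h+1}^\star,\qquad V_h^\star(x)=\min_{a\in\Ab}Q_h^\star(x,a).
\]
They lie in $[0,H-h+1]$. All value functions and estimates with the index $H+1$ are zero by convention. Thus, the terms involving $\varPsi_H$ or $\sigma_H$ vanish, and no batch is needed at stage $H$.

The leading example in \cite{rz} is the mixture
\begin{equation}\label{mixture}
\varPsi(v)=\frac{1-\varkappa}{N}\sum_{j=1}^Nv_j+\varkappa\max_{1\le j\le N}v_j,\qquad \varkappa\in[0,1].
\end{equation}

\subsection{Sampling from the dual representation}

Let $\Sb_N$ denote the unit simplex in $\Rb^N$. By coherence, $\varPsi_h(v)=\max_{q\in\Qc_h}q^\top v$ for a convex compact set $\Qc_h\subset\Sb_N$. For every $v$ we fix a maximizer $q_h(v)$, that is, a subgradient of $\varPsi_h$ at $v$.

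\begin{definition}
Given a function $U:\Xb\to\Rb$ and a batch $Y$, the \emph{selection guided by $U$} returns the state $Y^J$, where the index $J$ is drawn from the distribution $q_h(U(Y))$.
\end{definition}

For \eqref{mixture}, we take an element with the largest value of $U$ with probability $\varkappa$, and a uniformly chosen element otherwise.

\begin{lemma}\label{l:select}
Let $Y\sim(\Pb_h(x,a))^N$, and let $x'$ be the result of the selection guided by $U$. Then, for every $L:\Xb\to\Rb$,
\[
\Eb\big[U(x')\,\big|\,Y\big]=\varPsi_h(U(Y)),\qquad
[\sigma_hU-\sigma_hL](x,a)\le\Eb\big[U(x')-L(x')\big].
\]
\end{lemma}
\begin{proof}
With $q=q_h(U(Y))$, we have $\Eb[U(x')\,|\,Y]=q^\top U(Y)=\varPsi_h(U(Y))$ and $\Eb[L(x')\,|\,Y]=q^\top L(Y)\le\varPsi_h(L(Y))$. Subtract and take expectations.
\end{proof}

Under uniform selection, the corresponding inequality for $L\le U$ carries the factor $N$ (or $c$) on the right-hand side. This is the source of $S_H(N)$ in \eqref{old}.

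\subsection{Two constants of the aggregator}

With $e_j$ denoting the unit vectors, let
\[
\gamma=\max_{h<H}\varPsi_h(e_1)\in[1/N,1],\qquad c=N\gamma .
\]
By symmetry, $q_j\le\gamma$ for all $q\in\Qc_h$ and all $j$. The number $c$ is the smallest constant such that $\Eb[\varPsi_h(v)]\le c\,\Eb[v_1]$ for nonnegative i.i.d.\ $v_1,\dots,v_N$, as indicators of rare events show. It is the constant of \cite{rz} mentioned after \eqref{old}.

The \emph{variance ratio} $\nu$ is the smallest number such that
\begin{equation}\label{nu}
\Var\big[\varPsi_h(v)\big]\le\nu\Var[v_J]
\end{equation}
for all $h<H$ and all finitely valued i.i.d.\ $v_1,\dots,v_N$, where $J$ is drawn from $q_h(v)$. Since $\varPsi_h(v)=\Eb[v_J\,|\,v]$, we always have $\nu\le1$.

For the mixture \eqref{mixture},
\begin{equation}\label{nu-mix}
\nu\le\gamma=\varkappa+(1-\varkappa)/N .
\end{equation}
Indeed, let $s_1^2=\Var[v_1]$ and $s_2^2=\Var[\max_jv_j]$. The triangle and Cauchy--Schwarz inequalities give
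\[
\Var[\varPsi(v)]\le\big((1-\varkappa)s_1/\sqrt N+\varkappa s_2\big)^2\le\gamma\big((1-\varkappa)s_1^2+\varkappa s_2^2\big).
\]
The last factor is at most $\Var[v_J]$, because the law of $v_J$ is the mixture of the laws of $v_1$ and $\max_jv_j$ with the weights $1-\varkappa$ and $\varkappa$.

\section{Multipattern problems and the learning protocol}
\label{s:model}

A feature map $\varphi:\Xb\times\Ab\to\Sb_d$ is known to the learner. Our only structural assumption is that of \cite{rz}.

\begin{definition}\label{d:multi}
The problem is \emph{multipattern} if for every $h$ there are a vector $\theta_h\in\Rb^d$ with $\|\theta_h\|\le\sqrt d$ and coherent functionals $\rho_h=(\rho_{h1},\dots,\rho_{hd})$ on $\Rb^{\Xb}$, all unknown, such that
\[
r_h=\varphi^\top\theta_h\qquad\text{and}\qquad\sigma_hV=\varphi^\top\rho_h(V)\quad\text{for all }V:\Xb\to\Rb .
\]
\end{definition}

If $0\le V\le H$, then $\rho_h(V)\in[0,H]^d$, and hence $\|\theta_h+\rho_h(V)\|\le2H\sqrt d$. We speak of \emph{indicator features} if every $\varphi(x,a)$ is one of $e_1,\dots,e_d$. This covers tabular problems and exact state aggregation.

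Episode $k$ starts at an arbitrary state $x_1^k$, which may depend on the past. The learner fixes a policy $\pi^k$. At stage $h$ it applies $a_h^k=\pi_h^k(x_h^k)$ and observes $r_h^k=r_h(x_h^k,a_h^k)$. If $h<H$, it also observes one batch $Y_{h+1}^k\sim(\Pb_h(x_h^k,a_h^k))^N$ and selects $x_{h+1}^k$ among its elements. The regret is
\[
\Regret(K)=\sum_{k=1}^K\big[V_1^{\pi^k}(x_1^k)-V_1^\star(x_1^k)\big].
\]
The criterion and the sampling budget are those of \cite{rz}, where the method also picks $x_{h+1}^k$ from the batch. The difference is that we do not require the pick to be uniform.

We write $\varphi_h^k=\varphi(x_h^k,a_h^k)$. The $\sigma$-algebra $\Fc_h^k$ describes the history up to the choice of $a_h^k$, and $\Eb_h^k$ and $\Var_h^k$ are the corresponding conditional expectation and variance.

\section{The method}
\label{s:method}

Both algorithms below maintain a policy $\pi$, a lower estimate $L_h$ of $V_h^\star$, and an upper estimate $U_h$ of $V_h^\pi$, with $0\le L_h\le U_h\le H$. They share the \emph{forward pass}: apply $\pi$, and obtain $x_{h+1}^k$ from $Y_{h+1}^k$ by the selection guided by $U_{h+1}$. A superscript $k$ marks the objects in force during the forward pass of episode $k$; they are $\Fc_1^k$-measurable. Ties between actions are broken in a fixed order. For a confidence parameter $p\in(0,1)$ we set
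\[
\varGamma=\ln(16dHK/p).
\]
The absolute constant $c_\beta\ge1$ is determined in Appendix~\ref{s:regret}, and $C$ denotes absolute constants that may change from line to line.

\subsection{The basic algorithm}

Algorithm~\ref{a:basic} adds the recursion for $U$ to the method of \cite{jin2020,rz}. The function $U_h$ depends on the greedy action, and thus discontinuously on the regression coefficients. As in \cite{xie2020}, we deal with this by rounding. The symbol $\langle\cdot\rangle$ means that every entry is rounded toward zero to a multiple of $1/(2dK)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\beta\leftarrow c_\beta dH\sqrt\varGamma$\;
\For{episode $k\leftarrow1$ \KwTo $K$}{
\For{stage $h\leftarrow H$ \KwTo $1$}{
$\Lambda_h\leftarrow I+\sum_{\tau<k}\varphi_h^\tau(\varphi_h^\tau)^\top$;\quad
$b_h\leftarrow\big\|\langle\beta\Lambda_h^{-1/2}\rangle\,\varphi\big\|+1/K$\;
$w_h^-\leftarrow\big\langle\Lambda_h^{-1}\sum_{\tau<k}\varphi_h^\tau\big[r_h^\tau+\varPsi_h(L_{h+1}(Y_{h+1}^\tau))\big]\big\rangle$\;
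$w_h^+\leftarrow\big\langle\Lambda_h^{-1}\sum_{\tau<k}\varphi_h^\tau\big[r_h^\tau+\varPsi_h(U_{h+1}(Y_{h+1}^\tau))\big]\big\rangle$\;
$Q_h\leftarrow\Proj_{[0,H]}\big(\varphi^\top w_h^--b_h\big)$;\quad
$\pi_h(\cdot)\leftarrow\argmin_aQ_h(\cdot,a)$;\quad $L_h(\cdot)\leftarrow\min_aQ_h(\cdot,a)$\;
$U_h(\cdot)\leftarrow\Proj_{[L_h(\cdot),H]}\big([\varphi^\top w_h^++b_h](\cdot,\pi_h(\cdot))\big)$\;
}
Carry out the forward pass from $x_1^k$\;
}
\caption{Risk-Averse $Q$-Learning with Guided Selection}
\label{a:basic}
\end{algorithm}

\subsection{A variance-adaptive version with rare updates}

The second algorithm weights each observation by the reciprocal of its current uncertainty. For a regression that starts at episode $s$, let $\Lambda_h^{s,s}=I$ and, for $k\ge s$,
\begin{equation}\label{weights}
\|z\|_{h,s,k}=\sqrt{z^\top(\Lambda_h^{s,k})^{-1}z},\qquad
\omega_h^{s,k}=\frac1{\|\varphi_h^k\|_{h,s,k}},\qquad
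\Lambda_h^{s,k+1}=\Lambda_h^{s,k}+\omega_h^{s,k}\varphi_h^k(\varphi_h^k)^\top .
\end{equation}
The weighted ridge estimate for the targets $y^\tau$ is
\[
\LS_h^{s,k}\{y^\tau\}=(\Lambda_h^{s,k})^{-1}\sum_{\tau=s}^{k-1}\omega_h^{s,\tau}\varphi_h^\tau y^\tau .
\]
Capped weights of this kind appear in \cite{he2022,zg2022}, and a multilayer scheme for unknown variances in \cite{zhao2023}. The uncapped update is used in online inverse optimization \cite{cai2026} and is related to online Lewis weights \cite{wy2023}.

The confidence radii are computed from two quantities observed in the forward pass, a temporal difference and a gap:
\begin{equation}\label{xi-g}
\xi_h^k=r_h^k+\varPsi_h\big(U_{h+1}^k(Y_{h+1}^k)\big)-U_h^k(x_h^k),\qquad
g_h^k=\varPsi_h\big(U_{h+1}^k(Y_{h+1}^k)\big)-\varPsi_h\big(L_{h+1}^k(Y_{h+1}^k)\big).
\end{equation}
We have $|\xi_h^k|\le2H$ and $0\le g_h^k\le H$. With $D=d^3H\varGamma^2$, let
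\begin{equation}\label{radii}
\tilde\beta_h^{s,k}=c_\beta\Big(D\sum_{\tau=s}^{k-1}(g_h^\tau)^2\Big)^{1/2}+c_\beta HD,\qquad
\beta_h^k=c_\beta\Big(\varGamma\sum_{\tau=1}^{k-1}(\xi_h^\tau)^2\Big)^{1/2}+\tilde\beta_h^{1,k}.
\end{equation}
For indicator features we also consider \emph{coordinatewise radii}: at a pair with $\varphi(x,a)=e_j$, the sums in \eqref{radii} are restricted to the episodes with $\varphi_h^\tau=e_j$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$Q_h\leftarrow0$ for all $h$\;
\For{episode $k\leftarrow1$ \KwTo $K$}{
\If{$k=1$, or $\det\Lambda_h^{1,k}>2\det\Lambda_h^{1,s}$ for some $h$,}{
$s\leftarrow k$\qquad(\emph{policy update})\;
\For{stage $h\leftarrow H$ \KwTo $1$}{
$w_h\leftarrow\LS_h^{1,k}\big\{r_h^\tau+\varPsi_h(L_{h+1}(Y_{h+1}^\tau))\big\}$;\quad
$b_h\leftarrow\beta_h^k\|\varphi\|_{h,1,k}$\;
$Q_h\leftarrow\min\big\{H,\max\{Q_h,\ \varphi^\top w_h-b_h\}\big\}$\;
$\pi_h(\cdot)\leftarrow\argmin_aQ_h(\cdot,a)$;\quad $L_h(\cdot)\leftarrow\min_aQ_h(\cdot,a)$;\quad $U_h\leftarrow H$\;
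}}
\If{$k=s$, or $\det\Lambda_h^{s,k}>2\det\Lambda_h^{s,t}$ for some $h$,}{
$t\leftarrow k$\qquad(\emph{evaluation update})\;
\For{stage $h\leftarrow H$ \KwTo $1$}{
$\tilde w_h\leftarrow\LS_h^{s,k}\big\{\varPsi_h(U_{h+1}(Y_{h+1}^\tau))-\varPsi_h(L_{h+1}(Y_{h+1}^\tau))\big\}$;\quad
$\tilde b_h\leftarrow\tilde\beta_h^{s,k}\|\varphi\|_{h,s,k}$\;
$U_h(\cdot)\leftarrow\min\big\{U_h(\cdot),\ L_h(\cdot)+[2b_h+\varphi^\top\tilde w_h+\tilde b_h]_+(\cdot,\pi_h(\cdot))\big\}$\;
}}
Carry out the forward pass from $x_1^k$ and record \eqref{xi-g}\;
}
\caption{Variance-Adaptive Risk-Averse $Q$-Learning with Guided Selection}
\label{a:sharp}
\end{algorithm}

The episodes between two policy updates of Algorithm~\ref{a:sharp} form a \emph{phase}. The functions $L_h^k$ are nondecreasing in $k$ and constant within a phase. The functions $U_h^k$ are nonincreasing in $k$ within a phase.

\subsection{The convergence mechanism}

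We first describe the argument informally. If $L^k\le V^\star\le V^{\pi^k}\le U^k$, the regret of episode $k$ is at most $\delta_1^k$, where $\delta_h^k=(U_h^k-L_h^k)(x_h^k)$. Lemma~\ref{l:select} leads to
\[
\delta_h^k\le\varepsilon_h^k+\Eb_h^k\big[\delta_{h+1}^k\big],
\]
where $\varepsilon_h^k$ is a multiple of the bonuses at the visited pair. Thus, the errors add up over the stages without being amplified. At every stage, the sum of the gaps over the episodes is of order at most $R\approx\sum_{k,h}\varepsilon_h^k$.

The selection also controls the variance. By the first identity of Lemma~\ref{l:select}, the accumulated cost plus $U_h^k(x_h^k)$ is almost a martingale along the selected path. It is bounded by $2H$, so its conditional variances add up to $\Oc(H^2)$ per episode. By \eqref{nu}, the variances of the regression targets add up to $\Oc(\nu H^2)$.

Finally, with the weights \eqref{weights}, the norms $\|\varphi_h^k\|_{h,s,k}$ sum over $k$ to $\Ot(d)$. The terms of \eqref{radii} involving $\xi$ therefore contribute $\Ot(d\sqrt{\nu H^3K})$ to $R$. The large covering constant $D$ and the number of restarts multiply only terms of order at most $\sqrt R$. Solving the resulting inequality for $R$ turns them into an additive term.

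\begin{theorem}\label{t:main}
There are absolute constants $c_\beta$ and $C$ such that, for every multipattern problem, every batch size $N\ge1$, and every $p\in(0,1)$, each of the following statements holds with probability at least $1-p$.
\begin{itemize}
\item[\rm(i)] Algorithm~\ref{a:basic} satisfies
\[
\Regret(K)\le C\,d^{3/2}H^2\sqrt{\varGamma K\ln(1+K)}.
\]
\item[\rm(ii)] Algorithm~\ref{a:sharp} satisfies
\[
\Regret(K)\le C\,\varGamma^{3/2}\,d\sqrt{\nu H^3K}+C\,\varGamma^5d^6H^5 .
\]
\item[\rm(iii)] For indicator features, Algorithm~\ref{a:sharp} with coordinatewise radii satisfies
\[
\Regret(K)\le C\,\varGamma^{3/2}\sqrt{\nu dH^3K}+C\,\varGamma^5d^6H^5 .
\]
\end{itemize}
In {\rm(ii)} and {\rm(iii)}, the constant $\nu\le1$ may be replaced by $\min\{\nu,\gamma H\}$.
\end{theorem}

The theorem is proved in Appendix~\ref{s:regret}. Part (i) replaces $S_H(N)$ in \eqref{old} by $H$, for every $K$. Part (ii) gains a further factor $\sqrt{dH/\nu}$ in the leading term. Its additive term exceeds the risk-neutral one of \cite{zhao2026} by the factor $dH$, and we do not claim that it is optimal. The algorithm does not need to know $\nu$ or $\gamma$. Up to logarithmic factors, the leading term in (ii) is at most
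\begin{itemize}
\item $d\sqrt{(\varkappa+(1-\varkappa)/N)H^3K}$ for the mixture \eqref{mixture};
\item $d\sqrt{\min\{1,H/(\alpha N)\}H^3K}$ for the mini-batch Average Value at Risk at level $\alpha$, for which $c\le1/\alpha$;
\item $d\sqrt{\min\{1,H/N\}H^3K}$ for the mini-batch mean--semideviation, for which $c\le2$.
\end{itemize}
None of these bounds increases with $N$.

Algorithm~\ref{a:sharp} has $\Oc(dH\ln(1+K))$ phases, and the greedy actions at the stored batches have to be computed only once per phase. The number of minimizations over $\Ab$ is therefore $\Ot(dH^2NK)$, compared with $\Oc(HNK^2)$ for the method analyzed in \cite{rz}.

\section{Application to a failure-prevention problem}
\label{s:failure}

To see how sharp Theorem~\ref{t:main} is, we adapt the hard instance of \cite{zgs2021} to mini-batch measures. We use the same aggregator $\varPsi$ at all stages.

A machine is in one of the working states $i\in[1:n]$, which cost nothing, or in the absorbing failed state $\dagger$, which costs $1$ per stage. The actions are $a\in\{-1,1\}^m$. At stage $h<H$, a machine in state $i$ fails with probability
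\begin{equation}\label{fail}
f_0+\Delta\,a^\top z_{hi},
\end{equation}
and otherwise stays in state $i$. The vectors $z_{hi}\in\{-1,1\}^m$ are unknown. Suitable choices of $n$, $m$, $f_0$, and $\Delta$ give the following result, proved in Appendix~\ref{s:examples}.

\begin{proposition}\label{p:lower}
Let $d\ge3$, $N\ge1$, and $K\ge d^2H$. Consider any learner, with any rule for selecting the successor from the batch.
\begin{itemize}
\item[\rm(a)] If $\varPsi$ is the sample mean, there is a multipattern problem with
$\Eb[\Regret(K)]\ge2^{-11}d\sqrt{H^3K/N}$.
\item[\rm(b)] For every aggregator $\varPsi$ with $\gamma H\ge1$, there is a multipattern problem with indicator features and
$\Eb[\Regret(K)]\ge2^{-10}\sqrt{\gamma dH^3K}$.
\end{itemize}
\end{proposition}

With $p=1/(HK)$, Theorem~\ref{t:main} also bounds the expected regret. If $K$ exceeds a fixed polynomial in $d$, $H$, and $N$, we obtain the following minimax rates, up to logarithmic factors.
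\begin{itemize}
\item For every fixed $N$, the rate over all multipattern problems is $d\sqrt{H^3K}$.
\item For the sample mean, the rate is $d\sqrt{H^3K/N}$, uniformly in $N$.
\item For the mixture \eqref{mixture} with $\gamma H\ge1$ and indicator features, the rate is $\sqrt{(\varkappa+(1-\varkappa)/N)\,dH^3K}$, uniformly in all five parameters.
\end{itemize}
For a given mixture with $\varkappa>0$, $\gamma H\ge1$, and general features, the bounds agree in $H$, $K$, $N$, and $\varkappa$, but they differ by the factor $\sqrt d$. We leave this gap open.

\section{Application to learning with uniform selection}
\label{s:uniform}

Suppose now that the uniform selection of \cite{rz} is imposed on the learner. The guided selection can then be imitated by rejection. When the index $J$ has been drawn at stage $h$, we \emph{accept} it with probability $q_J/\gamma$, where $q=q_h(U_{h+1}(Y_{h+1}^k))$. The episode is completed in any case, but it is passed to the algorithm only if all $H-1$ indices have been accepted.

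\begin{proposition}\label{p:uniform}
Suppose the successors are selected uniformly from the batches.
\begin{itemize}
\item[\rm(a)] With probability at least $1-p$, the rejection versions of Algorithms~\ref{a:basic} and \ref{a:sharp} have regret at most
\[
C\varGamma^{3/2}d^{3/2}H^2\sqrt{c^{H-1}K}\qquad\text{and}\qquad
C\varGamma^{3/2}d\sqrt{\nu H^3c^{H-1}K}+C\varGamma^5d^6H^5c^{H-1},
\]
respectively.
\item[\rm(b)] Let $\varPsi(v)=\max_jv_j$, $N\ge2$, and $K\ge N^{H-2}$. For every learner there is a multipattern problem with two states, two actions, and $d=3$, for which
\[
\Eb[\Regret(K)]\ge\frac1{48}\sqrt{\varrho_N^{H-2}K},\qquad
\varrho_N=N\big(1-(1-1/N)^N\big)^2\ge\max\{9/8,\ 0.39N\}.
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{s:examples}. The inequality of arithmetic and geometric means gives $Hc^{(H-1)/2}\le S_H(c)$. Thus, up to logarithmic factors, part (a) improves the bound of \cite{rz} even under the sampling rule used there. The exponent $H/2$ is the one found for the iterated Conditional Value at Risk in \cite{chen2024,du2023}, and part (b) adapts the chain construction of those papers. Together with Theorem~\ref{t:main}(i), it shows that guided and uniform selection are exponentially far apart, already for $N=2$.

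\appendix

\section{Regret analysis}
\label{s:regret}

We start with two lemmas common to both algorithms. The first one is standard.

\begin{lemma}\label{l:scalar}
Let $(\Gc_\tau)$ be a filtration, let $X^\tau\in[0,B]$ be $\Gc_{\tau+1}$-measurable, and let $\bar X^\tau=\Eb[X^\tau|\Gc_\tau]$. For $\lambda,\iota>0$, each of the inequalities
\[
\sum_{\tau\le k}\bar X^\tau\le(1+\lambda)\sum_{\tau\le k}X^\tau+(1+1/\lambda)B\iota,\qquad
\sum_{\tau\le k}X^\tau\le2\sum_{\tau\le k}\bar X^\tau+B\iota
\]
holds for all $k$ simultaneously with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
By convexity, $\Eb[e^{uX^\tau/B}|\Gc_\tau]\le\exp\big((e^u-1)\bar X^\tau/B\big)$ for all $u\in\Rb$. Hence $\exp\big(\sum_{\tau\le k}[uX^\tau-(e^u-1)\bar X^\tau]/B\big)$ is a supermartingale. Apply Ville's inequality with $u=-\lambda$ and with $u=1$, and use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and $e-1\le2$.
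\end{proof}

Recall that $\delta_h^k=(U_h^k-L_h^k)(x_h^k)\in[0,H]$, and let
\[
\bar g_h^k=\Eb_h^k[g_h^k]=[\sigma_hU_{h+1}^k-\sigma_hL_{h+1}^k](x_h^k,a_h^k)\ge0 .
\]

\begin{lemma}\label{l:sum}
For either algorithm, the following holds with probability at least $1-He^{-\varGamma}$. If numbers $\varepsilon_h^k\ge0$ satisfy
\begin{equation}\label{one-step}
\delta_h^k\le\varepsilon_h^k+\bar g_h^k\qquad\text{for all }k\text{ and }h,
\end{equation}
then, for every $h$,
\begin{equation}\label{R}
\sum_{k=1}^K\big(\varepsilon_h^k+\bar g_h^k\big)\le R,\qquad\text{where}\quad R=3\sum_{k=1}^K\sum_{h'=1}^H\varepsilon_{h'}^k+6H^3\varGamma .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{l:select} gives $\bar g_h^k\le\Eb_h^k[\delta_{h+1}^k]$. For each $h$, we apply Lemma~\ref{l:scalar} with $\Gc_k=\Fc_h^k$, $\lambda=1/H$, and $\iota=\varGamma$:
\[
\sum_k\bar g_h^k\le(1+1/H)\sum_k\delta_{h+1}^k+2H^2\varGamma .
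\]
Denote the left-hand side of \eqref{R} by $T_h$, and let $T_{H+1}=0$. By \eqref{one-step}, $T_h\le\sum_k\varepsilon_h^k+2H^2\varGamma+(1+1/H)T_{h+1}$. It remains to iterate and to use $(1+1/H)^H\le3$.
\end{proof}

We shall use twice the following consequence of $\|\varphi\|_1=1$. If the entries of $w\in\Rb^d$ and $B\in\Rb^{d\times d}$ change by at most $1/(2dK)$, then
\begin{equation}\label{round}
\varphi^\top w\pm\|B\varphi\|\quad\text{changes by at most}\quad(1+\sqrt d)/(2dK)\le1/K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}\/{\rm(i)}]
The functions $L_h^k$ and $U_h^k$ are determined by two rounded vectors, with entries bounded by $2HK$, and one rounded matrix, with entries bounded by $\beta$. They thus belong to a nonrandom finite set $\mathcal V$ of $[0,H]$-valued functions, with $\ln|\mathcal V|\le Cd^2\varGamma\ln(ec_\beta)$ and $C$ independent of $c_\beta$.

For $V\in\mathcal V$, let $\eta^\tau=\varPsi_h(V(Y_{h+1}^\tau))-[\sigma_hV](x_h^\tau,a_h^\tau)$. These are martingale differences bounded by $H$. By \cite[Thm.~1]{abbasi2011}, with probability at least $1-e^{-\iota}$, for all $k$,
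\[
\Big\|\sum_{\tau<k}\varphi_h^\tau\eta^\tau\Big\|^2_{(\Lambda_h^k)^{-1}}\le H^2\big(\ln\det\Lambda_h^k+2\iota\big)\le H^2\big(d\ln(1+K)+2\iota\big).
\]
We take $\iota=\ln|\mathcal V|+\varGamma$ and the union bound over $V$ and $h$. The unrounded regression estimate differs from $w^\circ=\theta_h+\rho_h(V)$ by $(\Lambda_h^k)^{-1}\big(\sum_{\tau<k}\varphi_h^\tau\eta^\tau-w^\circ\big)$, and $\|w^\circ\|\le2H\sqrt d$. For a sufficiently large absolute constant $c_\beta$, its prediction error is therefore at most $\beta\|\varphi\|_{(\Lambda_h^k)^{-1}}$. By \eqref{round}, in every episode,
\[
\big|\varphi^\top w_h^--r_h-\sigma_hL_{h+1}\big|\le b_h,\qquad
\big|\varphi^\top w_h^+-r_h-\sigma_hU_{h+1}\big|\le b_h,\qquad
b_h\le\beta\|\varphi\|_{\Lambda_h^{-1}}+2/K .
\]

Suppose $L_{h+1}\le V_{h+1}^\star$ and $V_{h+1}^\pi\le U_{h+1}$, which is true for $h=H$. Then $\varphi^\top w_h^--b_h\le Q_h^\star\le H$, and $[\varphi^\top w_h^++b_h](x,\pi_h(x))\ge V_h^\pi(x)$. With $r_h$, $\sigma_h$, and $b_h$ evaluated at $(x,\pi_h(x))$, it follows that
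\[
r_h+\sigma_hL_{h+1}-2b_h\le L_h(x)\le V_h^\star(x)\le V_h^\pi(x)\le U_h(x)\le r_h+\sigma_hU_{h+1}+2b_h .
\]
By induction, this holds for all $h$. Hence \eqref{one-step} is true with $\varepsilon_h^k=4b_h^k(x_h^k,a_h^k)$, and Lemma~\ref{l:sum} gives $\Regret(K)\le\sum_k\delta_1^k\le R$. The exceptional events have total probability at most $2He^{-\varGamma}\le p$.

By \cite[Lem.~11]{abbasi2011}, $\sum_k\|\varphi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2d\ln(1+K)$. Thus
\[
R\le12H\beta\sqrt{2dK\ln(1+K)}+24H+6H^3\varGamma .
\]
The assertion follows, because also $\Regret(K)\le HK$, and $\min\{HK,H^3\varGamma\}\le H^2\sqrt{K\varGamma}$.
\end{proof}

The next lemma collects the properties of the weights \eqref{weights}. Part (b) uses the hyperbolic cosine argument of Pinelis \cite{pinelis}, with a norm that decreases in time. The dimension does not appear in it; a related inequality is proved in \cite{zhao2023}.

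\begin{lemma}\label{l:weights}
Let $\varphi^\tau\in\Rb^d$, $\tau\in[1:K]$, be $\Gc_\tau$-measurable, with $\|\varphi^\tau\|\le1$. Let $\Lambda^1=I$, $n^\tau=\|\varphi^\tau\|_{(\Lambda^\tau)^{-1}}$, and $\Lambda^{\tau+1}=\Lambda^\tau+\omega^\tau\varphi^\tau(\varphi^\tau)^\top$, where $\omega^\tau=1/n^\tau$ if $\varphi^\tau\neq0$, and $\omega^\tau=0$ otherwise.
\begin{itemize}
\item[\rm(a)] $\sum_{\tau=1}^Kn^\tau\le\log_2\det\Lambda^{K+1}\le2d\log_2(K+1)$.
\item[\rm(b)] Let $Z^\tau$ be $\Gc_{\tau+1}$-measurable, $|Z^\tau|\le H$, $\eta^\tau=Z^\tau-\Eb[Z^\tau|\Gc_\tau]$, and $\iota\ge1$. With probability at least $1-3Ke^{-\iota}$, for all $k\in[1:K]$,
\begin{equation}\label{conc}
\Big\|\sum_{\tau<k}\omega^\tau\varphi^\tau\eta^\tau\Big\|_{(\Lambda^k)^{-1}}\le3\Big(\iota\sum_{\tau<k}(Z^\tau)^2\Big)^{1/2}+5H\iota .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\det\Lambda^{\tau+1}=(1+n^\tau)\det\Lambda^\tau$, and $n^\tau\le\log_2(1+n^\tau)$ because $n^\tau\le1$. Furthermore, $n^\tau\ge\|\varphi^\tau\|/\|\Lambda^\tau\|^{1/2}$. Hence $\|\Lambda^{\tau+1}\|\le\|\Lambda^\tau\|+\|\Lambda^\tau\|^{1/2}$, and $\|\Lambda^\tau\|\le\tau^2$ by induction.

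(b) Consider a norm induced by a scalar product, a vector $z$, a unit vector $u$, and $\lambda>0$. Let $m(t)=\|z+tu\|$ and $F(t)=\cosh(\lambda m(t))$. The function $F$ is smooth, being an entire function of $m^2$. Where $m>0$, we have $|m'|\le1$ and $m''=(1-(m')^2)/m$. As $\sinh y\le y\cosh y$ for $y\ge0$,
\[
F''(t)=\lambda^2(m')^2\cosh(\lambda m)+\lambda m''\sinh(\lambda m)\le\lambda^2F(t)\le\lambda^2e^{\lambda|t|}F(0).
\]
Integrating twice, we obtain for $\lambda|t|\le1$
\[
F(t)\le F'(0)t+F(0)\big(e^{\lambda|t|}-\lambda|t|\big)\le F'(0)t+F(0)(1+\lambda^2t^2).
\]
This is also true for $u=0$.

Let $S^k=\sum_{\tau<k}\omega^\tau\varphi^\tau\eta^\tau$ and $W^k=\sum_{\tau<k}\Eb[(Z^\tau)^2|\Gc_\tau]$. We use the last inequality with the norm $\|\cdot\|_{(\Lambda^k)^{-1}}$, $z=S^k$, $u=\omega^k\varphi^k$, and $t=\eta^k$. Since $\Lambda^{k+1}\succeq\Lambda^k$, it shows that
\[
\cosh\big(\lambda\|S^k\|_{(\Lambda^k)^{-1}}\big)\exp(-\lambda^2W^k)
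\]
is a supermartingale for every $\lambda\le1/(2H)$. By Ville's inequality, with probability at least $1-2e^{-\iota}$ we have $\|S^k\|_{(\Lambda^k)^{-1}}\le\lambda W^k+\iota/\lambda$ for all $k$. We take the union bound over $\lambda=1/(2Hj)$, $j\in[1:K]$. The choice $j=\max\{1,\lceil\sqrt{W^k/\iota}/(2H)\rceil\}\le K$ yields
\[
\|S^k\|_{(\Lambda^k)^{-1}}\le2\sqrt{\iota W^k}+2H\iota .
\]
By Lemma~\ref{l:scalar}, $W^k\le2\sum_{\tau<k}(Z^\tau)^2+2H^2\iota$ for all $k$, with probability at least $1-e^{-\iota}$. This gives \eqref{conc}.
\end{proof}

From now on we consider Algorithm~\ref{a:sharp}. Every policy update after the first increases $\sum_h\log_2\det\Lambda_h^{1,s}$ by more than $1$. By Lemma~\ref{l:weights}(a), the number of phases is at most
\[
M=1+\lfloor2dH\log_2(K+1)\rfloor\le CdH\varGamma .
\]
For the same reason, each phase contains at most $M$ evaluation updates.

\begin{lemma}\label{l:conf}
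For a sufficiently large absolute constant $c_\beta$, with probability at least $1-p/2$, the following inequalities hold for all $k$ and $h$, at all states and actions:
\begin{gather}
\big|\varphi^\top w_h^k-r_h-\sigma_hL_{h+1}^k\big|\le b_h^k,\label{conf-L}\\
\big|\varphi^\top\tilde w_h^k-\sigma_hU_{h+1}^k+\sigma_hL_{h+1}^k\big|\le\tilde b_h^k,\label{conf-U}\\
r_h+\sigma_hL_{h+1}^k-2b_h^k\le Q_h^k\le Q_h^\star,\qquad V_h^{\pi^k}\le U_h^k .\label{sandwich}
\end{gather}
The same is true for indicator features with coordinatewise radii.
\end{lemma}
\begin{proof}
In this proof, $C$ does not depend on $c_\beta$.

\emph{Step 1: Function classes.}
For $s\le\tau<k$ we have $\omega_h^{s,\tau}\|\varphi_h^\tau\|_{h,s,k}\le1$. Therefore
\begin{equation}\label{ell1}
\big\|\LS_h^{s,k}\{y^\tau\}\big\|\le\Big\|\sum_{\tau=s}^{k-1}\omega_h^{s,\tau}\varphi_h^\tau y^\tau\Big\|_{h,s,k}\le\sum_{\tau=s}^{k-1}|y^\tau| .
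\end{equation}
Every bonus has the form $\|B\varphi\|$; with coordinatewise radii, $B$ is diagonal. By \eqref{ell1} and \eqref{radii}, all entries of the regression vectors and of these matrices are bounded by $4c_\beta HDK$. Let $(w_i,B_i)_{i\in[1:M]}$ range over all tuples with entries so bounded. Let $\Lc$ be the class of functions
\[
x\mapsto\min_a\Proj_{[0,H]}\Big(\max_{i\le M}\big[\varphi^\top w_i-\|B_i\varphi\|\big](x,a)\Big).
\]
For every $s\in[1:K]$, let $\Uc_h^s$ be the class of functions
\[
x\mapsto\min\Big\{H,\ L_h^s(x)+\min_{i\le M}\big[2b_h^s+\varphi^\top w_i+\|B_i\varphi\|\big]_+(x,\pi_h^s(x))\Big\}.
\]
For a fixed tuple, the latter function is $\Fc_1^s$-measurable. On every sample path, $L_h^k\in\Lc$, and $U_h^k\in\Uc_h^s$ if $s$ is the first episode of the phase containing $k$. (We repeat a pair if there have been fewer than $M$ updates.)

Let $\Nc$ be the set of tuples whose entries are multiples of $1/(2dK)$. By \eqref{round}, it generates a $1/K$-net of each class in the maximum norm. Moreover,
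\[
\iota_0:=\ln|\Nc|+2\varGamma\le CMd^2\varGamma\ln(ec_\beta)\le CD\ln(ec_\beta).
\]

\emph{Step 2: Concentration.}
For each $h<H$, we apply Lemma~\ref{l:weights}(b), with $\Gc_\tau=\Fc_h^\tau$, to the following sequences, in which $Y=Y_{h+1}^\tau$:
\begin{align*}
Z_0^\tau&=r_h^\tau+\varPsi_h(V_{h+1}^\star(Y))-U_h^\tau(x_h^\tau),&&\text{with }\iota=\varGamma;\\
Z_1^\tau(V)&=\varPsi_h(V_{h+1}^\star(Y))-\varPsi_h(V(Y)),&&\text{with }\iota=\iota_0,\ V\text{ in the net of }\Lc;\\
Z_{2}^{s,\tau}(V)&=\varPsi_h(V(Y))-\varPsi_h(L_{h+1}^s(Y)),&&\text{with }\iota=\iota_0,\ V\text{ in the net of }\Uc_{h+1}^s .
\end{align*}
The first two sequences start at $\tau=1$ and use the matrices $\Lambda_h^{1,\tau}$. The third starts at $\tau=s$ and uses $\Lambda_h^{s,\tau}$. We consider it for every $s\in[1:K]$ and up to episode $K$, regardless of where the phases begin and end. All these variables are bounded by $H$. The total failure probability is at most
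\[
3HKe^{-\varGamma}+3HK(K+1)e^{-2\varGamma}\le p/(2d).
\]

Replacing $V$ by a function within distance $1/K$ changes the left-hand side of \eqref{conc} by at most $2$, owing to \eqref{ell1}. It changes $(\sum_\tau(Z^\tau)^2)^{1/2}$ by at most $1$. Consequently, \eqref{conc} holds for all $V$ in the respective classes, with $10H\iota_0$ in place of $5H\iota_0$. Here the centering is computed for fixed $V$, and a data-dependent $V$ may be substituted afterwards. At stage $H$ there is no noise, and nothing needs to be shown. The rest of the argument is deterministic.

\emph{Step 3: Induction.}
If $y^\tau=(\varphi_h^\tau)^\top w^\circ+\eta^\tau$, then $\LS_h^{s,k}\{y^\tau\}-w^\circ=(\Lambda_h^{s,k})^{-1}\big(\sum_\tau\omega_h^{s,\tau}\varphi_h^\tau\eta^\tau-w^\circ\big)$, and thus
\begin{equation}\label{ridge}
\big|\varphi^\top\big(\LS_h^{s,k}\{y^\tau\}-w^\circ\big)\big|\le\|\varphi\|_{h,s,k}\bigg(\Big\|\sum_{\tau=s}^{k-1}\omega_h^{s,\tau}\varphi_h^\tau\eta^\tau\Big\|_{h,s,k}+\|w^\circ\|\bigg).
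\end{equation}
We use induction over the updates in the order of their execution, and backward induction on $h$ within each update.

Consider a policy update in episode $k$ at stage $h$. By the induction hypothesis and the monotonicity of $L$,
\[
L_{h+1}^\tau\le L_{h+1}^k\le V_{h+1}^\star\le U_{h+1}^\tau\qquad\text{for all }\tau<k .
\]
Hence $|Z_0^\tau|\le|\xi_h^\tau|+g_h^\tau$ and $0\le Z_1^\tau(L_{h+1}^k)\le g_h^\tau$. We use \eqref{ridge} with $s=1$ and $w^\circ=\theta_h+\rho_h(L_{h+1}^k)$. The noise is the centered version of $Z_0^\tau-Z_1^\tau(V)$, evaluated at $V=L_{h+1}^k$. By Step~2, the last factor in \eqref{ridge} is at most
\[
3\Big(\varGamma\sum_{\tau<k}(\xi_h^\tau)^2\Big)^{1/2}+6\Big(\iota_0\sum_{\tau<k}(g_h^\tau)^2\Big)^{1/2}+15H\iota_0+2H\sqrt d .
\]
Since $\iota_0\le CD\ln(ec_\beta)$, this does not exceed $\beta_h^k$ if $c_\beta$ is a sufficiently large absolute constant. This proves \eqref{conf-L}. It follows that
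\[
r_h+\sigma_hL_{h+1}^k-2b_h^k\le\varphi^\top w_h^k-b_h^k\le r_h+\sigma_hL_{h+1}^k\le Q_h^\star\le H .
\]
The previous $Q_h$ does not exceed $Q_h^\star$ either, and the first part of \eqref{sandwich} follows.

Consider an evaluation update in episode $k$ at stage $h$, in the phase that started at $s$. For $s\le\tau<k$ we have $L_{h+1}^\tau=L_{h+1}^s\le U_{h+1}^k\le U_{h+1}^\tau$, and therefore $0\le Z_2^{s,\tau}(U_{h+1}^k)\le g_h^\tau$. We use \eqref{ridge} with $w^\circ=\rho_h(U_{h+1}^k)-\rho_h(L_{h+1}^s)$. Its last factor is at most
\[
3\Big(\iota_0\sum_{\tau=s}^{k-1}(g_h^\tau)^2\Big)^{1/2}+10H\iota_0+H\sqrt d\le\tilde\beta_h^{s,k},
\]
which proves \eqref{conf-U}. At the pair $(x,\pi_h^k(x))$, the first part of \eqref{sandwich} and \eqref{conf-U} yield
\[
L_h^k(x)+2b_h^k+\varphi^\top\tilde w_h^k+\tilde b_h^k\ge r_h+\sigma_hU_{h+1}^k\ge V_h^{\pi^k}(x).
\]
The previous $U_h$ is either $H$ or an upper bound for the same policy. Hence $U_h^k\ge V_h^{\pi^k}$, and the induction is complete.

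\emph{Step 4: Indicator features.}
The matrices are now diagonal. Their $j$th diagonal entries obey the one-dimensional recursion of Lemma~\ref{l:weights} for the scalars $\chi^\tau=e_j^\top\varphi_h^\tau\in\{0,1\}$. In Step~2, we apply that lemma for each $j$ to $\chi^\tau$ and the variables $\chi^\tau Z^\tau$. This multiplies the failure probability by $d$. Inequality \eqref{ridge} holds for each coordinate separately, and Step~3 remains valid with all sums restricted to the episodes with $\chi^\tau=1$.
\end{proof}

On the event of Lemma~\ref{l:conf}, the definition of $U_h^k$ and \eqref{conf-U} imply \eqref{one-step} with
\[
\varepsilon_h^k=2\big[b_h^k+\tilde b_h^k\big](x_h^k,a_h^k).
\]
Let $R$ be defined by \eqref{R} with these numbers. The last lemma is a law of total variance along the selected paths.

\begin{lemma}\label{l:var}
With probability at least $1-p$, the conclusions of Lemmas~\ref{l:sum} and \ref{l:conf} hold, and
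\[
\sum_{k}(g_h^k)^2\le3HR\quad\text{for all }h,\qquad
\sum_{k,h}(\xi_h^k)^2\le C\big(\bar\nu H^2K+H^2R\big),
\]
where $\bar\nu=\min\{\nu,\gamma H\}$.
\end{lemma}
\begin{proof}
Besides Lemmas~\ref{l:sum} and \ref{l:conf}, we use $H+2$ scalar inequalities, each failing with probability at most $e^{-\varGamma}$. The total failure probability is at most $p/2+(2H+2)e^{-\varGamma}\le p$.

By Lemma~\ref{l:scalar} and \eqref{R}, $\sum_k(g_h^k)^2\le H\sum_kg_h^k\le H(2R+H\varGamma)\le3HR$.

Let $u_h^k=U_h^k(x_h^k)$ and $\mu_h^k=\Eb_h^k[\xi_h^k]=r_h^k+[\sigma_hU_{h+1}^k](x_h^k,a_h^k)-u_h^k$. By \eqref{sandwich},
\[
L_h^k(x_h^k)\le r_h^k+[\sigma_hU_{h+1}^k](x_h^k,a_h^k)\le L_h^k(x_h^k)+\varepsilon_h^k+\bar g_h^k .
\]
By \eqref{one-step}, $u_h^k$ lies in the same interval. Hence $|\mu_h^k|\le\varepsilon_h^k+\bar g_h^k$, and $\sum_{k,h}|\mu_h^k|\le HR$.

Lemma~\ref{l:select} gives $\Eb_h^k[u_{h+1}^k]=u_h^k-r_h^k+\mu_h^k$. Both this number and $u_h^k$ lie in $[0,H]$, so $(u_h^k)^2-(\Eb_h^k[u_{h+1}^k])^2\le2H(1+|\mu_h^k|)$. Therefore
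\[
\Var_h^k[u_{h+1}^k]\le\Big(\Eb_h^k\big[(u_{h+1}^k)^2\big]-(u_{h+1}^k)^2\Big)+\Big((u_{h+1}^k)^2-(u_h^k)^2\Big)+2H\big(1+|\mu_h^k|\big).
\]
We sum over $(k,h)$ in the lexicographic order. By the Azuma--Hoeffding inequality, the first terms add up to at most $H^2\sqrt{2HK\varGamma}\le H^2K+H^3\varGamma$. The second terms telescope to a nonpositive number in each episode. Thus
\[
\sum_{k,h}\Var_h^k[u_{h+1}^k]\le3H^2K+3H^2R .
\]
By \eqref{nu} and $\nu\le1$, we get $\sum_{k,h}\Var_h^k[\xi_h^k]\le3\nu H^2K+3H^2R$.

The same sum is also at most $\gamma H^3K$. Indeed, let $v=U_{h+1}^k(Y_{h+1}^k)$, let $q=q_h(v)$, and let $v^{(j)}$ be $v$ with the $j$th entry resampled. Then $\varPsi_h(v)-\varPsi_h(v^{(j)})\le q^\top(v-v^{(j)})\le Hq_j$, and the Efron--Stein inequality gives
\[
\Var_h^k[\xi_h^k]\le\sum_{j=1}^N\Eb_h^k\Big[\big(\varPsi_h(v)-\varPsi_h(v^{(j)})\big)_+^2\Big]\le H^2\,\Eb_h^k\big[\|q\|^2\big]\le\gamma H^2 .
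\]

Finally, $|\mu_h^k|\le2H$, so that $\sum_{k,h}(\mu_h^k)^2\le2H^2R$. Lemma~\ref{l:scalar} yields
\[
\sum_{k,h}(\xi_h^k)^2\le2\sum_{k,h}\Big(\Var_h^k[\xi_h^k]+(\mu_h^k)^2\Big)+4H^2\varGamma\le C\big(\bar\nu H^2K+H^2R\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\/{\rm(ii)} and {\rm(iii)}]
We work on the event of Lemma~\ref{l:var}. By \eqref{sandwich}, \eqref{one-step}, and \eqref{R}, $\Regret(K)\le\sum_k\delta_1^k\le R$.

If $A\succeq B\succ0$ and $\det A\le2\det B$, then $A\preceq2B$, because the eigenvalues of $B^{-1/2}AB^{-1/2}$ are at least $1$ and their product is at most $2$. The radii \eqref{radii} are nondecreasing in $k$. Hence, for an episode $k$ in the phase $[s:s'-1]$, the update rules imply
\[
b_h^k(x_h^k,a_h^k)\le\sqrt2\,\beta_h^{K+1}\|\varphi_h^k\|_{h,1,k},\qquad
\tilde b_h^k(x_h^k,a_h^k)\le\sqrt2\,\tilde\beta_h^{s,s'}\|\varphi_h^k\|_{h,s,k}.
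\]
By Lemma~\ref{l:weights}(a), the first norms add up to at most $Cd\varGamma$ over all episodes, and the second ones to at most $Cd\varGamma$ over each phase. The Cauchy--Schwarz inequality over the at most $M$ phases gives
\begin{equation}\label{bonus}
\sum_k\varepsilon_h^k\le Cd\varGamma\bigg[\Big(\varGamma\sum_k(\xi_h^k)^2\Big)^{1/2}+\Big(MD\sum_k(g_h^k)^2\Big)^{1/2}\bigg]+Cd\varGamma MHD .
\end{equation}
We sum over $h$, use the Cauchy--Schwarz inequality again, and substitute the estimates of Lemma~\ref{l:var}. As $H\varGamma\le D$, we obtain
\[
R\le Cd\varGamma^{3/2}\sqrt{\bar\nu H^3K}+Cd\varGamma\sqrt{MDH^3R}+Cd\varGamma MH^2D .
\]
The middle term is at most $R/2+Cd^2\varGamma^2MDH^3$. Since $MD\le Cd^4H^2\varGamma^3$, we conclude that
\[
R\le Cd\varGamma^{3/2}\sqrt{\bar\nu H^3K}+Cd^6H^5\varGamma^5,
\]
which proves (ii).

With coordinatewise radii, we group the episodes by the index $j$ for which $\varphi_h^k=e_j$. By Lemma~\ref{l:weights}(a) in dimension one, the norms in each group add up to at most $C\varGamma$. The Cauchy--Schwarz inequality over $j$ then gives \eqref{bonus} with $\sqrt d$ instead of $d$ in front of the square bracket. The same calculation proves (iii).
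\end{proof}

\section{Analysis of the two applications}
\label{s:examples}

Let $\psi(f)=\Eb[\varPsi(B_1,\dots,B_N)]$, where the $B_j$ are independent Bernoulli variables with mean $f$. If the next state has the value $v_1$ with probability $f$ and the value $v_0\le v_1$ otherwise, the transition risk equals $v_0+\psi(f)(v_1-v_0)$. By subadditivity, monotonicity, and symmetry,
\begin{equation}\label{psi}
\psi(f)\le cf,\qquad
\psi'(f)=N\,\Eb\big[\varPsi(1,B_2,\dots,B_N)-\varPsi(0,B_2,\dots,B_N)\big]\ge c(1-f)^{N-1}.
\end{equation}

Both lower bounds use the same testing argument. Suppose $f_0\le1/4$, $f,f'\in[f_0/2,3f_0/2]$, and $|f-f'|=2\Delta$. The Kullback--Leibler divergence between the two corresponding batch distributions is at most
\begin{equation}\label{KL}
\frac{N(f-f')^2}{f'(1-f')}\le\frac{16N\Delta^2}{f_0}.
\end{equation}
By the chain rule, the divergence between the laws of the entire history in two models is at most \eqref{KL} times the expected number of batches whose distributions differ. If it does not exceed $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Any guess of the model is then wrong with probability at least $1/4$, on average over the two models.

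\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $\ell=\lfloor(d-1)/2\rfloor\ge d/4$. We set $(n,m)=(1,\ell)$ in case (a), and $(n,m)=(\ell,1)$ in case (b). In \eqref{fail} we take
\[
f_0=\frac1{4cH},\qquad\Delta=\frac18\sqrt{\frac{nf_0}{NK}} .
\]
The condition $K\ge d^2H$ ensures that $m\Delta\le f_0/2$. The initial states run through $[1:n]$ cyclically.

We index $2nm+1\le d$ coordinates by $\dagger$ and by the triples $(i,j,\pm1)$, and we define
\[
\varphi(i,a)=\frac1m\sum_{j=1}^me_{(i,j,a_j)},\qquad\varphi(\dagger,a)=e_\dagger,\qquad\theta_h=e_\dagger .
\]
The pattern with the index $(i,j,\pm1)$ at stage $h$ is the mini-batch risk of the distribution that puts the mass $f_0\pm m\Delta z_{hij}$ on $\dagger$ and the rest on $i$. All other patterns are $V\mapsto V(\dagger)$. Definition~\ref{d:multi} is satisfied in case (a) because the risk is linear in the kernel, and in case (b) because $m=1$.

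Fix a policy $\pi$ and a working state $i$. Let $f_h$ be the failure probability \eqref{fail} for $a=\pi_h(i)$, and let $y_h=\psi(f_h)$. The failed state has the largest value at every stage, so the dynamic programming equations give
\[
V_1^\pi(i)=\sum_{t=2}^H\Big(1-\prod_{h<t}(1-y_h)\Big).
\]
By \eqref{psi}, $y_h\in[0,3/(8H)]$. On this box, the derivative of the right-hand side with respect to $y_h$ is at least $(H-h)/2$. Moreover, $\psi'\ge c/2$ on $[f_0/2,3f_0/2]$. In case (a) this holds because $\psi'=c=1$. In case (b) it follows from \eqref{psi}, because $Nf\le3/(8\gamma H)\le3/8$. The optimal action is $-z_{hi}$, and each wrong coordinate increases $f_h$ by $2\Delta$. Therefore
\[
V_1^\pi(i)-V_1^\star(i)\ge\frac{c\Delta}2\sum_{h=1}^{H-1}(H-h)\,\big|\{j:\ \pi_h(i)_j=z_{hij}\}\big| .
\]

Changing the sign of $z_{hij}$ affects only the batches drawn at stage $h$ in state $i$. There are at most $\lceil K/n\rceil\le2K/n$ of them, whatever the selection rule. By \eqref{KL}, the divergence between the two laws of the history is at most $32NK\Delta^2/(nf_0)=1/2$. If all signs are drawn independently and uniformly, each coordinate of $\pi_h^k(x_1^k)$ is thus wrong with probability at least $1/4$. The expected regret, averaged over the signs, is at least
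\[
K\cdot\frac{c\Delta}2\cdot\frac{H(H-1)}2\cdot\frac m4\ge\frac{c\Delta mH^2K}{32}=\frac m{512}\sqrt{n\gamma H^3K}.
\]
Some choice of the signs attains this value. Substituting $n$ and $m$, and $\gamma=1/N$ in case (a), we obtain both assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:uniform}]
(a) Given the batch, the index $j$ is drawn and accepted with probability $q_j/(N\gamma)=q_j/c$. The probability of acceptance is thus $1/c$ for every batch. Consequently, given $\Fc_1^k$, episode $k$ is accepted with probability $\varpi=c^{1-H}$, and conditionally on acceptance it has exactly the law of a guided forward pass. The accepted episodes therefore form a run of the original algorithm, with initial states that depend on the past and on additional randomness. Theorem~\ref{t:main} applies to such a run.

We tune the algorithm for $K'=\min\{K,\lceil2\varpi K+\varGamma\rceil\}$ episodes and the confidence parameter $p/2$, and we denote its regret bound by $R'$. After $K'$ accepted episodes any policy may be used. If fewer are accepted, the bound $R'$ still applies, because the run can be continued and all terms of the regret are nonnegative.

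Let $X^k\in[0,H]$ be the regret of episode $k$ if it is accepted, and $0$ otherwise. By Lemma~\ref{l:scalar}, with probability at least $1-2e^{-\varGamma}$, at most $K'$ episodes are accepted and $\varpi\Regret(K)\le2\sum_kX^k+2H\varGamma$. Hence, with probability at least $1-p$,
\[
\Regret(K)\le2(R'+H\varGamma)/\varpi .
\]
As $\sqrt{K'}/\varpi\le C\big(\sqrt{K/\varpi}+\sqrt\varGamma/\varpi\big)$, the second bound follows from Theorem~\ref{t:main}(ii). If $\varpi K\ge1$, then $1/\varpi\le\sqrt{K/\varpi}$, and the first bound follows from Theorem~\ref{t:main}(i). If $\varpi K<1$, it follows from $\Regret(K)\le HK\le H\sqrt{K/\varpi}$.

(b) Here $c=N$ and $\psi(f)=1-(1-f)^N$. Let $\Xb=\{0,1\}$ and $\Ab=\{-1,1\}$. All episodes start in state $1$, and state $0$ is absorbing. The only nonzero cost is $r_H(1,\cdot)=1$. At the stages $h\le H-2$, state $1$ is retained with probability $1/N$. At stage $H-1$, it is retained with probability $f_0+\Delta az$, where $z\in\{-1,1\}$ is unknown and
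\[
f_0=\frac1{4N},\qquad\Delta=\frac1{12N}\sqrt{\frac{N^{H-2}}K}\le\frac{f_0}2 .
\]
Three indicator features suffice: one for state $0$, and one for each action in state $1$.

We have $V_1^\pi(1)=\psi(1/N)^{H-2}\,\psi\big(f_0+\Delta z\,\pi_{H-1}(1)\big)$, and $\psi'\ge N/2$ on $[f_0/2,3f_0/2]$. A wrong action at stage $H-1$ thus increases the risk by at least $\psi(1/N)^{H-2}N\Delta$. Under uniform selection, an episode is in state $1$ at stage $H-1$ with probability $N^{2-H}$. By \eqref{KL}, the divergence between the two laws of the history is at most $64KN^{2-H}(N\Delta)^2=4/9$. Therefore, for one of the two values of $z$,
\[
\Eb[\Regret(K)]\ge\frac K4\,\psi(1/N)^{H-2}N\Delta=\frac1{48}\sqrt{\varrho_N^{H-2}K}.
\]
Finally, $\varrho_2=9/8$, and $\varrho_N\ge(1-1/e)^2N\ge0.39N$, which exceeds $9/8$ for $N\ge3$.
\end{proof}

\end{document}
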